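# On the Width Required by Normalized Steepest Descent: Sharp Worst-Case Laws for Homogeneous Networks with Generic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how wide a mean-field network must be, in the worst case, for noiseless neuron-wise normalized steepest descent to fit its training data. We consider the square loss, semialgebraic Lipschitz neurons that are homogeneous of degree $p\ge2$, and realizable labels outside a null set. Such a problem has a finite number $Q$ of spurious critical levels. For every norm, the normalized flow from a fully supported initialization with finite $p$-th moment reaches zero loss in finite time. At initialization scale $s$, a width polynomial in $1/s$ suffices for Student initialization, and a tower of $Q-1$ exponentials in $C/s^2$ suffices for Gaussian initialization. The constants depend on the data. For neurons with a locally Lipschitz derivative, the discrete algorithm converges linearly at these widths. Both laws are sharp: for every $Q\ge2$, we construct a problem that one neuron can fit, on which sign descent needs the same polynomial exponent and the same tower height, whatever its step sizes.

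## 1. Introduction

Sign descent and other methods based on linear minimization oracles (LMOs) move parameters at a speed that does not depend on the size of the gradient [2, 18]. To study them on wide networks, let $\Phi(x)\in\mathbb R^n$ collect the outputs on the training set of a neuron with parameter $x\in\mathbb R^d$, and let $y\in\mathbb R^n$ be the labels. In the mean-field scaling, training solves

$$\min_\mu\ F(\mu):=\tfrac12|r_\mu|^2,\qquad r_\mu:=\int\Phi\,\mathrm d\mu-y. \tag{1}$$

A network of width $N$ corresponds to $\mu=\frac1N\sum_{i=1}^N\delta_{x^i}$.

Wu, Liu, Suzuki and Cevher [23] formulated neuron-wise normalized steepest descent in the space of measures. Without noise, they prove stationarity at finite width. They also prove finite-time global convergence under a Wasserstein Polyak–Łojasiewicz (PL) inequality and a reverse Hölder inequality along the trajectory. For homogeneous neurons such as the ReLU neuron, that PL inequality already fails at $\mu=\delta_0$. For unnormalized gradient flow, the general global optimality theorems assume that the flow converges and give no bound on the width [8, 19, 22]. Sec. A discusses earlier work further. We ask:

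*Does normalized steepest descent reach a global minimum without noise, and how many neurons does it need?*

**Definition 1 (LMO)** *For a norm $\|\cdot\|$ on $\mathbb R^d$, let $\operatorname{lmo}(g):=\arg\min_{\|v\|\le1}\langle g,v\rangle$.*

The $\ell_\infty$ norm gives sign descent, and the $\ell_2$ norm gives neuron-wise normalized gradient descent. Our upper bounds hold for every choice of minimizer.

We answer the question for semialgebraic $p$-homogeneous neurons and generic realizable labels. Two quantities govern the answer: the number $Q$ of spurious critical levels (Prop. 1) and the tail of the initialization. The table gives the worst-case width for fixed $Q\ge2$ as the initialization scale $s$ tends to zero. Here $\exp_j$ is the $j$-fold exponential, and the constants depend on the problem.

| Initialization | Width | Source |
|---|---|---|
| Student, tail index $\nu>p$ | $\Theta(s^{-\omega_Q})$, with $\omega_Q:=\nu\sum_{j=0}^{Q-2}(\nu/p)^j$ | Thm. 3 and 4 |
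| Gaussian | $\exp_{Q-1}(\Theta(s^{-2}))$ | Thm. 3 and 4 |
| Bounded | no width suffices | Thm. 4 |

A fit requires $\int|x|^p\,\mathrm d\mu$ to be bounded below, while this moment starts at order $s^p$. The parameters must therefore travel far from their initial values, and training is not lazy.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|$, and $\mathbb B(x,R)$ for a closed Euclidean ball. We set $u_+=\max\{u,0\}$ and $\hat r=r/|r|$. Measures are probability measures with finite $p$-th moment. The first variation of $F$ at $\mu$ is $V_{r_\mu}$, where $V_r(x):=\langle r,\Phi(x)\rangle$. With $\partial\Phi$ the Clarke Jacobian, the slope and the weighted mean slope are

$$S(r,x):=\min_{J\in\partial\Phi(x)}|J^\top r|,\qquad \Sigma(\mu,r):=\int|x|\,S(r,x)\,\mathrm d\mu(x).$$

## 3. LMO gradient flow

We make two assumptions. Neither refers to the trajectory.

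**Assumption 1** *The map $\Phi$ is locally Lipschitz and semialgebraic. For an integer $p\ge2$, it satisfies $\Phi(tx)=t^p\Phi(x)$ for all $t\ge0$.*

**Remark:** Examples are the ReLU neuron $a\langle w,z\rangle_+$ with scalar or vector $a$, the squared ReLU neuron, ReLU-gated units, and ReLU filters with max pooling. A whole bias-free ReLU network of depth $p$ may also serve as one unit.

Let $\Lambda$ be the set of limits of pairs $(\int\Phi\,\mathrm d\mu_k,\ r_k)$ along sequences of measures $\mu_k$ and vectors $r_k$ with $\Sigma(\mu_k,r_k)\to0$. The *spurious residuals* are the elements of

$$\mathcal R:=\{r\ne0:\ (y+r,r)\in\Lambda\}.$$

They include the residuals of all critical points with positive loss, at every width. The definition also allows parameters to diverge.

**Proposition 1 (Finitely many spurious levels)** *Under Asm 1, there is a semialgebraic set $\mathcal E\subset\mathbb R^n$ of measure zero such that, for $y\notin\mathcal E$:*

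1. *$\mathcal R$ is finite and nonempty, and its elements have distinct norms.*
2. *For every $\delta>0$ there is $\alpha(\delta)>0$ such that $\Sigma(\mu,\hat r_\mu)\ge\alpha(\delta)$ whenever $r_\mu\ne0$ and $\operatorname{dist}(r_\mu,\mathcal R)>\delta$.*

The proof is in Sec. B. We write $Q:=\#\mathcal R$.

**Assumption 2** *The labels satisfy $y\notin\mathcal E$ and $y=\sum_i\Phi(x_i^*)$ for finitely many points $x_i^*$, called teacher neurons.*

**Remark:** For ReLU or squared ReLU neurons on pairwise non-parallel inputs, Asm 2 holds for almost every $y$. Indeed, if $V_r\equiv0$, the singularity along each hyperplane $\langle w,z_j\rangle=0$ forces $r_j=0$. The range of $\Phi$ is thus a symmetric cone that spans $\mathbb R^n$.

**Definition 2 (LMO flow)** *An LMO flow is a random Lipschitz path $(x_t)_{t\ge0}$, with laws $\mu_t$ and residuals $r_t=r_{\mu_t}$, such that almost surely, for almost every $t$,*

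$$\dot x_t\in\operatorname{lmo}(J^\top r_t)\quad\text{for some }J\in\partial\Phi(x_t).$$

This is the noiseless flow of [23], written along particle paths. A finite network is the case of a path drawn uniformly from $N$ paths. LMO flows exist for every $\mu_0$ (Sec. C.1), but they need not be unique.

**Theorem 1 (Finite-time global convergence)** *Under Asm 1 and 2, fix a norm and $B>0$. There exist $C\ge1$ and positive multiples $\xi_1,\dots,\xi_Q$ of teacher neurons with the following property. Suppose that $|r_{\mu_0}|\le B$ and that $T_0,\dots,T_Q\in(0,\infty)$ satisfy*

$$\int_{|x|>T_0}|x|^p\,\mathrm d\mu_0\le\frac1C,\qquad T_q\ge C\max\Big\{T_{q-1},\ \mu_0\big(\mathbb B(T_{q-1}\xi_q,T_{q-1})\big)^{-1/p}\Big\} \tag{2}$$

*for $q=1,\dots,Q$. Then every LMO flow from $\mu_0$ has $F(\mu_t)=0$ for all $t\ge CT_Q$. In particular, every LMO flow from a fully supported $\mu_0$ reaches zero loss in finite time.*

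The proof is in Sec. C, and its idea is as follows. Suppose that the flow reaches a spurious level at time $T$. All neurons have bounded speed, so those that started at a distance much larger than $T$ have barely turned. Some of them point in a descent direction and go on to grow linearly. If their mass is $m$, they lower the loss by a constant by time of order $m^{-1/p}$. Each spurious level therefore costs one step of the recursion (2).

**Remark:** Normalization matters here. Boursier and Flammarion [5] give a positive-measure family of three-point datasets on which gradient flow for a ReLU network fails at every width, from small balanced initializations ($|a|=|w|$). Teacher neurons can be chosen balanced. For almost every dataset in their family, Thm. 1 therefore applies with $w$ Gaussian of any scale and $a=\pm|w|$.

## 4. Discrete time analysis

We now take $N$ particles and a differentiable neuron. With $\mu_k$ the empirical measure at iteration $k$, $r_k$ its residual, and step sizes $\eta_k\ge0$, the algorithm is

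$$x^i_{k+1}=x^i_k+\eta_kv_k^i,\qquad v_k^i\in\operatorname{lmo}\big(\nabla V_{r_k}(x^i_k)\big). \tag{3}$$

The normalized particle method of [23] with a global adaptive step size has this form. The proofs for this section are in Sec. D.

### 4.1. Discrete time analysis: convergence

**Theorem 2** *In the setting of Thm. 1, suppose that $D\Phi$ is locally Lipschitz. After enlarging $C$, the following hold for (3) whenever $0<\theta\le T_0T_Q^{-2p}/C$.*

1. *If $\sum_{k<K}\eta_k\ge CT_Q$, then $|r_k|\le\eta_k/\theta$ for some $k<K$.*
2. *If $\eta_k=\theta|r_k|$, then $|r_k|\le C\exp\big(-\theta k/(CT_Q)\big)$ for all $k$.*

With the constant step $CT_Q/K$, the first part gives $\min_{k<K}F(\mu_k)=O(K^{-2})$. The width enters only through (2).

### 4.2. Discrete time analysis: sufficient width

Let $x_0^i=s\zeta^i$, where $0<s\le1$ and the $\zeta^i$ are independent with law $\pi$. We take $\pi$ to be the standard Gaussian law, or the Student law with density proportional to $(1+|x|^2)^{-(d+\nu)/2}$, where $\nu>p$. Define

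$$\mathsf N_Q(s;b):=\begin{cases}\exp_{Q-1}(b/s^2)&\text{(Gaussian)},\\ b\,s^{-\omega_Q}&\text{(Student)},\end{cases}$$

with $\exp_0(u)=u$ and $\omega_1=0$.

**Theorem 3 (Sufficient width)** *Under Asm 1 and 2, fix a norm and $\beta\in(0,1)$. There is a constant $b$, independent of $s$ and $N$, such that for $N\ge N_*:=\mathsf N_Q(s;b)$ the following hold with probability at least $1-\beta$.*

1. *Every LMO flow of the $N$ particles has zero loss from time $N_*^{1/p}$ on.*
2. *If $D\Phi$ is locally Lipschitz, then (3) with $\eta_k=sN_*^{-2}|r_k|$ satisfies $|r_k|\le b\exp(-sk/N_*^3)$ for all $k$.*

### 4.3. Discrete time analysis: necessary width

Let $d=n\ge2$, let $e_1,\dots,e_n$ be the standard basis, and put $e_0=0$. We train the two-layer network $z\mapsto\int\langle x,z\rangle_+^p\,\mathrm d\mu(x)$ on the differences of its values at consecutive inputs:

$$\Phi_j(x)=\langle x,e_j\rangle_+^p-\langle x,e_{j-1}\rangle_+^p,\qquad |y_j-j|<\tfrac18,\qquad j=1,\dots,n. \tag{4}$$

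This neuron satisfies Asm 1 and has a locally Lipschitz derivative. The single teacher neuron with coordinates $(y_1+\dots+y_j)^{1/p}$ fits the labels.

**Theorem 4 (Necessary width)** *Problem (4) has $Q=n$ for every $y\notin\mathcal E$. Run sign descent on it, with $\operatorname{sign}(0)=0$.*

1. *For each $\beta\in(0,1)$ there are $c,s_0>0$ with the following property. If $s\le s_0$ and $N\le\mathsf N_n(s;c)$, then with probability at least $1-\beta$, every sequence of step sizes gives $F(\mu_k)\ge1/6$ for all $k$.*
2. *If $|x_0^i|\le1/4$ for all $i$, the same conclusion holds at every width.*

Thm. 3 and 4 apply to the same algorithm on (4), and their widths differ only in the constants $b$ and $c$. Neither the exponent $\omega_Q$ nor the height $Q-1$ can be lowered.

**Remark:** This cost comes from normalization. For $p=2$, unnormalized gradient flow drives the loss of (4) to zero with probability at least $1-\beta$ as soon as $N\ge\log_2(n/\beta)$, at every scale (Sec. D.3).

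## 5. Conclusion

For semialgebraic homogeneous neurons and generic realizable labels, the normalized flow reaches zero loss in finite time without noise, a PL inequality, or a convergence hypothesis. In the worst case, the width it needs is set by the tail of the initialization, compounded over the spurious levels.

Several questions remain open. The constants are not explicit in the data, and $Q$ may be large. The discrete-time upper bounds exclude the exact ReLU, and the lower bound is proved only for (4). We do not treat exceptional labels, other losses, or norms that couple different neurons, as in Muon.

## Contents of the Appendix

- Sec. A reviews related work and credits the ideas we use.
- Sec. B proves Prop. 1.
- Sec. C constructs LMO flows and proves Thm. 1.
- Sec. D proves Thm. 2 to 4.

## Appendix A. Further detail on related work

### A.1. Steepest descent

Cortés [9] established finite-time convergence of normalized and signed gradient flows in finite dimension under second-order conditions. Our dynamics and our question come from [23]. Peyré [20] describes Muon as a spectral Wasserstein flow. Roy and Chakraborty [21] bound its training loss on wide ReLU networks with fixed output weights. Huffman and Cohen [13] show that a noiseless mean-field model of Adam approaches the set of critical laws, without addressing their global optimality.

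### A.2. Wasserstein gradient flows

With noise, log-Sobolev inequalities give global rates [7, 16]. Without noise, Chizat and Bach [8] show that the limit of a suitably initialized flow, if it exists, is optimal. Their method is extended in [19, 22]. Unconditional rates are known for fixed output weights and linearly independent inputs [6].

The idea of a set of neurons that escapes from a non-optimal point is due to [8]. Their argument keeps that set populated by a topological property of the flow, which can fail for the ReLU [5]. We use the speed limit instead. Our escape estimate also tolerates exceptional times, so the residual need not converge.

### A.3. Semialgebraic geometry and lower bounds

Prop. 1 is in the spirit of the Sard theorem for asymptotic critical values [14] and of genericity results in semialgebraic optimization [11]. Lemma 2 is a weak form of the nonsmooth Łojasiewicz inequality [4]. Problem (4) uses Nesterov's tridiagonal chain [15]. Delays that compound along a sequence of saddles appear in [12], where they grow geometrically.

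## Appendix B. Analysis of spurious residuals

### B.1. Auxiliary lemmas

We use the following published facts.

**Semialgebraic sets [3].** First-order formulas in semialgebraic data define semialgebraic sets. A semialgebraic set with empty interior has measure zero, and an infinite one contains a nonconstant semialgebraic $C^1$ arc. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset. On an interval, it is piecewise $C^1$ and monotone, with finitely many pieces.

**Chain rule [10, Thm. 5.8].** Along any locally Lipschitz curve, for almost every $t$, we have $\frac{\mathrm d}{\mathrm dt}\Phi(x_t)=J\dot x_t$ for all $J\in\partial\Phi(x_t)$. This is the cited theorem applied to each component of $\Phi$.

**Puiseux expansion with a parameter [17].** Let $g:(0,1)^2\to\mathbb R$ be semialgebraic. Every open subinterval of $(0,1)$ contains a compact interval $I$ of positive length with the following property. For $t\in I$ and all small $e>0$, either $g\equiv0$ or $g(t,e)=e^{j/m}G(t,e^{1/m})$. Here $j$ and $m\ge1$ are integers, and $G$ is analytic and nowhere zero near $I\times\{0\}$.

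The Clarke Jacobian is semialgebraic and homogeneous of degree $p-1$. Fix $M$ such that $|J|\le M|x|^{p-1}$ for $J\in\partial\Phi(x)$. Euler's identity $Jx=p\Phi(x)$ holds at points of differentiability, and it passes to limits and convex hulls. Hence

$$p|V_r(x)|\le|x|S(r,x)\le M|r||x|^p,\qquad |S(r,x)-S(r',x)|\le M|r-r'||x|^{p-1}. \tag{5}$$

**Lemma 1** *The set $\Lambda$ is semialgebraic. Every semialgebraic $C^1$ curve $(f(t),r(t))$, $t\in(0,1)$, in $\Lambda$ satisfies $\langle r(t),f'(t)\rangle=0$.*

**Proof** The map $x\mapsto(\Phi(x),|x|S(r,x))\in\mathbb R^{n+1}$ is $p$-homogeneous, so its range is a cone. Its integral against $\mu$ lies in the convex hull of that cone. By Carathéodory's theorem, the integral is a sum of $n+1$ values of the map. Conversely, every such sum is an integral, by rescaling the points. Thus $(f,r)\in\Lambda$ if and only if, for every $e>0$, there are $x_1,\dots,x_{n+1}$ and $\tilde r$ with

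$$|\tilde f-f|+|\tilde r-r|+\sum_i|x_i|S(\tilde r,x_i)\le e,\qquad\tilde f:=\sum_i\Phi(x_i).$$

This is a first-order condition, so $\Lambda$ is semialgebraic.

Along the curve, choose $x_i(t,e)$ and $\tilde r(t,e)$ semialgebraically. Inside any given open interval, apply the Puiseux expansion to each coordinate of each $x_i$ and of $\tilde f$ in turn. This gives an interval $I$ and a constant $D$ such that $|\partial_tx_i|\le D|x_i|$ for $t\in I$ and small $e$. Since $\tilde f\to f$, the exponents for $\tilde f$ are nonnegative. So $\tilde f$ is analytic in $t$ and a root of $e$ up to $e=0$, and $\partial_t\tilde f\to f'$ uniformly on $I$. For each small $e$ and almost every $t\in I$, the chain rule gives

$$|\langle\tilde r,\partial_t\tilde f\rangle|\le\sum_iS(\tilde r,x_i)|\partial_tx_i|\le De.$$

Letting $e\to0$ along a sequence yields $\langle r,f'\rangle=0$ on $I$. The union of such intervals is dense, and continuity completes the proof. ∎

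**Lemma 2** *For every $u\in\mathbb R^n$ and $D>0$ there is $v_1>0$ such that $S(u,x)\ge D|V_u(x)|$ whenever $|x|\le1$ and $-v_1\le V_u(x)<0$.*

**Proof** Consider the set of $v>0$ for which some $x\in\mathbb B(0,1)$ has $V_u(x)=-v$ and $S(u,x)<Dv$. If the lemma fails, this semialgebraic set accumulates at $0$, so it contains an interval $(0,v_2)$. Select such a point $x(v)$ semialgebraically. Near $0$ this curve is $C^1$ with bounded monotone coordinates, so it has finite length. But the chain rule gives $1\le S(u,x(v))|x'(v)|\le Dv|x'(v)|$ almost everywhere, which forces infinite length. ∎

### B.2. Proof of Prop. 1

**Proof** Let $\mathcal E=\mathcal E_1\cup\mathcal E_2$, where

$$\mathcal E_1=\{y:(y,r)\in\Lambda\text{ for some }r\ne0\},$$

$$\mathcal E_2=\{y:(y+r_1,r_1),(y+r_2,r_2)\in\Lambda\text{ for some }r_1\ne r_2\text{ with }|r_1|=|r_2|\}.$$

Both sets are semialgebraic. We show that both have empty interior.

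If $\mathcal E_1$ contains a ball, a smaller ball carries a semialgebraic $C^1$ selection $r(y)\ne0$. Lemma 1, applied along segments, gives $\langle r(y),h\rangle=0$ for every direction $h$. This is impossible.

If $\mathcal E_2$ contains a ball, select $r_1(y)$ and $r_2(y)$ in the same way. Lemma 1 gives $\langle r_i,\,h+Dr_i\,h\rangle=0$ for all $h$, that is,

$$\nabla_y\tfrac12|r_i(y)|^2=-r_i(y).$$

Since $|r_1|=|r_2|$ on a ball, we get $r_1=r_2$ there, a contradiction.

Now let $y\notin\mathcal E$. The elements of $\mathcal R$ have distinct norms because $y\notin\mathcal E_2$. If $\mathcal R$ were infinite, it would contain a nonconstant arc. Lemma 1 with $f=y+r$ would make $|r|$ constant on that arc, so $\mathcal R$ is finite. The measure $\delta_0$ shows that $(0,r)\in\Lambda$ for all $r$. Hence $y\ne0$ and $-y\in\mathcal R$.

Suppose that part 2 fails along a sequence $\mu_k$, with residuals $r_k$ and $\Sigma(\mu_k,\hat r_k)\to0$. By (5), $\langle\hat r_k,y+r_k\rangle\to0$, so $r_k$ is bounded. Along a subsequence, $r_k\to r$ and $\hat r_k\to u$ with $|u|=1$. Both $(y+r,u)$ and $(y+r,r)$ lie in $\Lambda$. Since $y\notin\mathcal E_1$, the first inclusion gives $r\ne0$. The second then gives $r\in\mathcal R$, which contradicts $\operatorname{dist}(r_k,\mathcal R)>\delta$. ∎

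## Appendix C. Proof for the LMO flow in continuous time

Multiplying the norm by a constant only rescales time and step sizes. For the upper bounds we may therefore assume $|v|\le\|v\|$. Fix $\gamma\in(0,1]$ with $\|g\|_*\ge\gamma|g|$ for all $g$.

### C.1. Existence

Let $\Phi^k$ be mollifications of $\Phi$ at scale $1/k$. Let $\mu_0^k$ be empirical measures that converge to $\mu_0$ in the $p$-Wasserstein distance. The particle system for $\Phi^k$ has a bounded, upper semicontinuous right-hand side with nonempty compact convex values. It therefore has a global solution [1, Ch. 2].

The paths are $1$-Lipschitz for $\|\cdot\|$, so their laws are tight. By Skorokhod's theorem, along a subsequence we may assume that $x^k\to x$ locally uniformly, almost surely. For a fixed width, keep $\mu_0^k=\mu_0$ and use the Arzelà–Ascoli theorem instead. Uniform integrability of $|x_0^k|^p$ gives $r^k\to r$ locally uniformly.

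Along almost every path, $\frac{\mathrm d}{\mathrm dt}\Phi^k(x_t^k)$ converges weak-$*$ to $\frac{\mathrm d}{\mathrm dt}\Phi(x_t)$ on bounded intervals. All limit points of $D\Phi^k(x_t^k)$ lie in $\partial\Phi(x_t)$. Fatou's lemma on each time interval then gives, for almost every $t$,

$$\Big\langle r_t,\frac{\mathrm d}{\mathrm dt}\Phi(x_t)\Big\rangle\le-\min_{J\in\partial\Phi(x_t)}\|J^\top r_t\|_*.$$

For a minimizing $J$, the chain rule and $\|\dot x_t\|\le1$ show that $\dot x_t\in\operatorname{lmo}(J^\top r_t)$.

### C.2. Auxiliary lemmas

To treat flows and discrete iterates together, we allow an error term. Given $T_0>0$ and $\epsilon\ge0$, call a random $1$-Lipschitz path an *$\epsilon$-descent on $[0,T']$* if $r_t\ne0$ throughout and, almost surely for almost every $t$,

$$\Big\langle\hat r_t,\frac{\mathrm d}{\mathrm dt}\Phi(x_t)\Big\rangle\le-\gamma S(\hat r_t,x_t)+\epsilon\,(T_0+|x_t|)^{p-1}. \tag{6}$$

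By the chain rule, an LMO flow is a $0$-descent as long as its residual is nonzero. The left side of (6) is bounded by $M(|x_0|+t)^{p-1}$. By Fubini's theorem, its expectation equals $\frac{\mathrm d}{\mathrm dt}|r_t|$ almost everywhere.

**Lemma 3 (Escape)** *Under Asm 1 and 2, let $\bar r\in\mathcal R$. There are a positive multiple $x^\circ$ of a teacher neuron and a constant $\kappa>0$ such that the following holds for all sufficiently small $\delta>0$. Consider an $\epsilon$-descent on $[0,T']$ with $\epsilon\le\delta$. Let $T_0\le T\le T'/2$, and suppose that*

$$\int_T^{T'}\mathbf 1\{|r_t-\bar r|>\delta\}\,\frac{\mathrm dt}t\le\delta. \tag{7}$$

*Then almost every path with $x_0\in\mathbb B(Tx^\circ,T)$ satisfies $\int_T^{T'}S(\hat r_t,x_t)\,\mathrm dt\ge\kappa\,(T')^p$.*

**Proof** Put $u=\bar r/|\bar r|$ and $V=V_u$. By (5) and the definition of $\Lambda$, we have $\langle\bar r,y+\bar r\rangle=0$. Hence $\sum_iV(x_i^*)=\langle u,y\rangle<0$, so $V$ is negative at some teacher neuron. By homogeneity and continuity, a large multiple $x^\circ$ of that neuron has $V\le-1$ on $\mathbb B(x^\circ,2)$.

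Let $D=|x^\circ|+2$. For $t\in[T,T']$, define

$$\bar x_t=\frac{x_t}{Dt},\qquad v_t=-V(\bar x_t).$$

The speed limit gives $|\bar x_t|\le1$ and $x_T/T\in\mathbb B(x^\circ,2)$. In particular $v_T\ge D^{-p}$. Differentiating $v_t=-(Dt)^{-p}V(x_t)$ and using (5) and (6), we obtain

$$|\dot v_t|\le\frac{2M}t,\qquad Dt\,\dot v_t\ge\gamma S(u,\bar x_t)-pDv_t-2M|\hat r_t-u|-2^{p-1}\epsilon. \tag{8}$$

By Lemma 2, choose $0<v_0\le D^{-p}/2$ such that $\gamma S(u,x)\ge2pD|V(x)|$ whenever $|x|\le1$ and $-2v_0\le V(x)<0$. Call a time *exceptional* if $|r_t-\bar r|>\delta$. At other times $|\hat r_t-u|\le2\delta/|\bar r|$. For small $\delta$, (8) therefore gives $\dot v_t\ge0$ at almost every non-exceptional time with $v_t\in[v_0,2v_0]$.

By (7) and (8), the total decrease of $v$ during exceptional times is at most $2M\delta$. We take this to be less than $v_0$. Then $v$ cannot cross $[v_0,2v_0]$ downwards, so $v_t\ge v_0$ on $[T,T']$.

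At non-exceptional times and for small $\delta$, (5) now gives

$$S(\hat r_t,\bar x_t)\ge pv_0-M|\hat r_t-u|\ge v_0,$$

and so $S(\hat r_t,x_t)\ge v_0t^{p-1}$. For $\delta\le1/4$, these times have measure at least $T'/4$ in $[T'/2,T']$. The claim follows with $\kappa=2^{-p-1}v_0$. ∎

**Lemma 4 (No long descents)** *Under Asm 1 and 2, fix $B>0$. There are constants $A>1$ and $\epsilon_0,c_1,\ell_*>0$, and positive multiples $\xi_1,\dots,\xi_Q$ of teacher neurons, such that the following holds for all large $C$. Assume $|r_{\mu_0}|\le B$, condition (2), and $\epsilon\le\epsilon_0T_Q^{-p}$. Put $\bar t=AT_Q$.*

1. *There is no $\epsilon$-descent from $\mu_0$ on $[0,\bar t\,]$.*
2. *An $\epsilon$-descent from $\mu_0$ on a shorter interval has $|r_t|\le B+1$. It also has $\frac{\mathrm d}{\mathrm dt}|r_t|\le-c_1/(2\bar t\,)$ at almost every time with $|r_t|\le2\ell_*$.*

**Proof** *Step 1: constants.* Order the spurious residuals $\bar r_1,\dots,\bar r_Q$ so that their norms satisfy $\rho_1>\dots>\rho_Q>0$. Let $x_q^\circ$ be the points of Lemma 3, and let $\kappa$ be the smallest of the corresponding constants. Choose $\delta_0\le1$ small enough for Lemma 3 at every $\bar r_q$, and such that $2\delta_0$ is less than every gap among $\rho_1,\dots,\rho_Q,0$. With $\alpha$ from Prop. 1, set

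$$c_0=\frac{\gamma\alpha(\delta_0)}4,\qquad\delta_1=\frac{\delta_0\min\{1,c_0\}}4,\qquad c_1=\frac{\gamma\alpha(\delta_1)}4,$$

$$A=e^{(B+2)/c_1},\qquad\xi_q=Ax_q^\circ,\qquad\ell_*=\frac{\rho_Q}4.$$

By (2), $T_Q\ge\max\{1,T_0\}$ and $\mathbb E|x_0|^p\le T_0^p+1$. Minkowski's inequality gives

$$\mathbb E(T_0+|x_t|)^p\le\big((A+3)T_Q\big)^p\qquad(t\le\bar t\,). \tag{9}$$

We can thus choose $\epsilon_0\le\delta_0$, independently of $C$, so that the mean error satisfies

$$E_t:=\epsilon\,\mathbb E(T_0+|x_t|)^{p-1}\le\min\{\delta_1,c_1/2\}/\bar t.$$

Define $L_t=|r_t|-\int_0^tE_{t'}\,\mathrm dt'$. By (6),

$$\dot L_t\le-\gamma\,\mathbb ES(\hat r_t,x_t),\qquad0\le|r_t|-L_t\le\delta_1,\qquad-1\le L_t\le B. \tag{10}$$

*Step 2: dissipation away from $\mathcal R$.* Let $\tau=\max\{t,T_0\}$. A path with $|x_0|\le\tau$ has $|x_t|\le2\tau$, and any other path has $|x_t|\le2|x_0|$. By (5) and (2),

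$$\Sigma(\mu_t,\hat r_t)\le2\tau\,\mathbb ES(\hat r_t,x_t)+2^pM/C.$$

For large $C$, Prop. 1 therefore gives, for $j=0,1$,

$$\operatorname{dist}(r_t,\mathcal R)>\delta_j\quad\Longrightarrow\quad\gamma\,\mathbb ES(\hat r_t,x_t)\ge\frac{c_j}{\max\{t,T_0\}}. \tag{11}$$

Part 2 follows from (10), from (11) with $j=1$, and from the bound on $E_t$.

*Step 3: crossing the levels.* Suppose that the descent lasts until $\bar t$. Define the disjoint windows $W_q=[\rho_q-2\delta_1,\rho_q+2\delta_1]$. When $L_t$ is outside all windows, $\operatorname{dist}(r_t,\mathcal R)>\delta_1$, so $\dot L_t\le-c_1/t$ for $t\ge T_0$. Since $c_1\log A=B+2$, (10) implies:

$$L\text{ visits a window during every interval }[t,At]\subset[T_0,\bar t\,]. \tag{12}$$

We prove by induction that $L_{T_q}$ lies below $W_1,\dots,W_q$. There is nothing to prove for $q=0$. Assume the claim for $q-1$, and put $T=AT_{q-1}$. For $C\ge2A$ we have $T_q\ge2T$. By (12) and monotonicity, $L_T\le\rho_q+2\delta_1$. If the claim fails for $q$, then $L$ stays in $W_q$ on $[T,T_q]$ and drops by at most $4\delta_1$ there.

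On this interval $\big||r_t|-\rho_q\big|\le3\delta_1<\delta_0$. So $r_t$ is more than $\delta_0$ away from every spurious residual other than $\bar r_q$. By (10) and (11) with $j=0$,

$$\int_T^{T_q}\mathbf 1\{|r_t-\bar r_q|>\delta_0\}\,\frac{\mathrm dt}t\le\frac{4\delta_1}{c_0}\le\delta_0.$$

Lemma 3 applies, and $\mathbb B(Tx_q^\circ,T)$ contains $\mathbb B(T_{q-1}\xi_q,T_{q-1})$. Hence, by (10) and (2),

$$4\delta_1\ge L_T-L_{T_q}\ge\gamma\kappa\,T_q^p\,\mu_0\big(\mathbb B(T_{q-1}\xi_q,T_{q-1})\big)\ge\gamma\kappa\,C^p.$$

This is false for large $C$, which completes the induction. Consequently $L$ avoids all windows on $[T_Q,AT_Q]$, contradicting (12). ∎

### C.3. Proof of Thm. 1

**Proof** Lemma 4 with $\epsilon=0$ shows that $r_t=0$ for some $t\le AT_Q$. The loss is nonincreasing along an LMO flow, so it remains zero. If $\mu_0$ has full support, every ball in (2) has positive mass. Finite numbers $T_0,\dots,T_Q$ can then be chosen in turn. ∎

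## Appendix D. Proofs for finitely many particles

### D.1. Proof of Thm. 2

**Proof** Put $t_k=\sum_{l<k}\eta_l$ and interpolate the particles linearly, placing iterate $k$ at time $t_k$. Consider a step with $r_{t_k}\ne0$ and $\eta_k\le\theta|r_{t_k}|$, and a time $t\in[t_k,t_{k+1}]$ with $t\le\bar t$. The implicit constants below depend only on $\Phi$, $y$, $B$ and the norm.

By (9), $|r|=O(T_Q^p)$ and $|\dot r|=O(T_Q^{p-1})$ up to time $\bar t$. Therefore

$$|r_t-r_{t_k}|=O(\theta T_Q^{p-1})\,|r_{t_k}|,\qquad|x_t-x_{t_k}|\le\eta_k=O(\theta T_Q^p).$$

For large $C$, it follows that $r_t\ne0$, that $|\hat r_t-\hat r_{t_k}|=O(\theta T_Q^{p-1})$, and that $\eta_k\le T_0$. Homogeneity and local Lipschitz continuity of $D\Phi$ give

$$|D\Phi(x)-D\Phi(x')|=O\big((|x|+|x'|)^{p-2}|x-x'|\big).$$

So $g_t:=D\Phi(x_t)^\top\hat r_t$ satisfies

$$|g_t-g_{t_k}|=O(\theta T_Q^p/T_0)\,(T_0+|x_t|)^{p-1}.$$

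Since $\dot x_t\in\operatorname{lmo}(g_{t_k})$, we have $\langle g_t,\dot x_t\rangle\le-\gamma|g_t|+2|g_t-g_{t_k}|$. Thus (6) holds on this step with $\epsilon=O(T_Q^{-p}/C)$. For large $C$, this is at most $\epsilon_0T_Q^{-p}$.

*Part 1.* If $|r_k|>\eta_k/\theta$ for all $k<K$, the interpolation is an $\epsilon$-descent on $[0,\bar t\,]$. This contradicts Lemma 4.

*Part 2.* If a residual vanishes, the iteration stops moving. Until then, Lemma 4 gives $t_k<\bar t$ and $|r_k|\le B+1$. The first index $k_*$ with $|r_{k_*}|\le\ell_*$ therefore satisfies $k_*\le\bar t/(\theta\ell_*)$. From that index on, part 2 of Lemma 4 gives

$$|r_{k+1}|\le\Big(1-\frac{c_1\theta}{2\bar t}\Big)|r_k|.$$

Since $\theta k_*/\bar t\le1/\ell_*$, the stated bound follows for large $C$. ∎

### D.2. Proof of Thm. 3

**Proof** By Markov's inequality, choose $B$ such that $|r_{\mu_0}|\le B$ with probability at least $1-\beta/3$, for all $s\le1$ and all $N$. Take $C$ and $\xi_q$ from Thm. 1, or from Thm. 2 when it applies. By Markov's inequality again, there is a constant $R_0\ge1$ such that $T_0=sR_0$ satisfies the first condition in (2) with probability at least $1-\beta/3$.

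Bounding the density of $\pi$ from below on each ball gives, for $R\ge1$ and all $q$,

$$\pi\big(\mathbb B(R\xi_q,R)\big)\ge\frac1{\Psi(R)},\qquad\Psi(R)=\begin{cases}e^{b_0R^2}&\text{(Gaussian)},\\ b_0R^\nu&\text{(Student)}.\end{cases}$$

We take the constant $b_0$ large enough that $\Psi(R)\ge R^p$. Define the deterministic increasing sequence

$$R_q=\frac Cs\big(2\Psi(R_{q-1})\big)^{1/p},\qquad T_q=sR_q.$$

Then $T_q\ge CT_{q-1}$. By Chebyshev's inequality, the empirical mass of $\mathbb B(T_{q-1}\xi_q,T_{q-1})$ is below $1/(2\Psi(R_{q-1}))$ with probability at most $4\Psi(R_{q-1})/N$. So all hypotheses of Thm. 1 hold with probability at least $1-\beta$ once

$$N\ge12Q\,\Psi(R_{Q-1})/\beta.$$

In the Student case, induction gives $R_q=O(s^{-a_q})$, where $a_0=0$ and $a_q=1+(\nu/p)a_{q-1}$. Hence $\Psi(R_{Q-1})=O(s^{-\omega_Q})$.

In the Gaussian case, $1/s\le R_1=O(1/s)$, and $R_q^2\le\exp(O(R_{q-1}^2))$ for $q\ge2$. Hence $\Psi(R_{Q-1})\le\exp_{Q-1}(O(s^{-2}))$.

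In both cases, a large $b$ makes $N_*$ exceed any fixed multiple of $\Psi(R_{Q-1})$. This ensures the condition on $N$, and also $CT_Q\le N_*^{1/p}$. Thm. 1 gives part 1. Finally, $\theta=sN_*^{-2}$ is at most $T_0T_Q^{-2p}/C$, and $\theta/(CT_Q)\ge sN_*^{-3}$. Thm. 2 gives part 2. ∎

### D.3. Proof of Thm. 4

**Proof** Write $x(j)=\langle x,e_j\rangle$ and $m_j=\int x(j)_+^p\,\mathrm d\mu$, so that $m_0=0$. The $j$-th residual is $r(j)=m_j-m_{j-1}-y_j$. With the convention $r(n+1)=0$,

$$\partial_jV_r(x)=p\,\lambda_j\,x(j)_+^{p-1},\qquad\lambda_j:=r(j)-r(j+1).$$

In particular, a nonpositive coordinate never moves again. For $j<n$, the choice of labels gives

$$\lambda_j>2m_j-m_{j-1}-m_{j+1}+\tfrac34. \tag{13}$$

*Step 1: a deterministic recursion.* Suppose that $\int|x|^p\,\mathrm d\mu_0\le4^{-p}$, and put $H(T)=\mu_0(\{|x|>T\})$. Fix any step sizes, and let $t_k=\sum_{l<k}\eta_l$. Let $k_j$ be the first iteration at which $\max_{l\le j}m_l>1/4$. Then $k_n\le\dots\le k_1$.

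If $k_1=\infty$, then $|r(1)|\ge5/8$ at every iteration, and so $F(\mu_k)\ge1/6$ for all $k$. Suppose instead that $k_1<\infty$, and write $\tau_j=t_{k_j}$. Each coordinate moves at speed at most one. Minkowski's inequality gives $1/2\le4^{-1/p}<1/4+\tau_n$, so $\tau_n>1/4$.

Now let $j<n$. Before iteration $k_{j+1}$, (13) shows that $\lambda_l>0$ for all $l\le j$. Every positive coordinate of index $l\le j$ thus decreases at unit speed until time $\tau_{j+1}$, or until it becomes nonpositive. Only particles with $|x_0^i|>\tau_{j+1}$ can contribute to $m_1,\dots,m_j$ afterwards. At iteration $k_j$, Minkowski's inequality gives $1/2<1/4+\tau_jH(\tau_{j+1})^{1/p}$. Therefore

$$H(\tau_{j+1})>0,\qquad\tau_j>\tfrac14H(\tau_{j+1})^{-1/p}\qquad(1\le j<n). \tag{14}$$

If $|x_0^i|\le1/4$ for all $i$, then $H(\tau_n)=0$, contradicting (14). This proves part 2.

*Step 2: random initialization.* Put $G(R)=(n/\beta)\,\pi(\{|x|>R\})$ and

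$$R_1=\frac1{4s},\qquad R_{j+1}=\frac1{4s}\,G(R_j)^{-1/p}.$$

Assume that $N\le1/G(R_{n-1})$. For small $s$, each of the following $n$ events fails with probability at most $\beta/n$, by Markov's inequality:

$$\int|x|^p\,\mathrm d\mu_0\le4^{-p},\qquad H(sR_j)\le G(R_j)\ \ (1\le j\le n-2),\qquad H(sR_{n-1})=0.$$

These events do not involve the step sizes. On their intersection, suppose that $k_1<\infty$. Then (14) gives $\tau_{n+1-j}\ge sR_j$ for $j\le n-1$, by induction. So $H(\tau_2)=0$, which contradicts (14). Hence $k_1=\infty$ for every sequence of step sizes.

It remains to estimate $1/G(R_{n-1})$. In the Student case $G(R)=O(R^{-\nu})$. Thus $R_j$ is at least a constant times $s^{-a_j}$, with $a_j$ as in Sec. D.2, and $1/G(R_{n-1})\ge c\,s^{-\omega_n}$.

In the Gaussian case $G(R)=O(e^{-R^2/4})$. For small $s$, this gives $R_{j+1}^2\ge\exp(R_j^2/(2p))$ and $1/G(R_{n-1})\ge\exp(R_{n-1}^2/8)$. Hence $1/G(R_{n-1})\ge\exp_{n-1}(c/s^2)$ for small $s$. This proves part 1.

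*Step 3: the number of spurious levels.* The vector $\int\Phi\,\mathrm d\mu$ is an invertible linear function of $(m_1,\dots,m_n)$. Also $\Sigma(\mu,r)\ge p\,m_j|\lambda_j|$ for each $j$. Every spurious residual therefore corresponds to a vector $m\ge0$ with $m_j\lambda_j=0$ for all $j$.

Consider a maximal run of consecutive indices with $m_j>0$. If it does not contain $n$, then (13) gives $\lambda_j>0$ at an index where $m_j$ is largest in the run. This is impossible, so the support of $m$ is $\{j+1,\dots,n\}$ for some $0\le j\le n$.

The support determines $m$, because $\lambda$ is the gradient of the strictly convex quadratic $m\mapsto F$ and vanishes on that support. Full support gives $r=0$. Hence $Q\le n$. If $y\notin\mathcal E$ and $Q<n$, Thm. 3 would contradict part 1 for $\beta=1/3$ and small $s$. Thus $Q=n$. ∎

Finally, we verify the remark after Thm. 4. For $p=2$, the unnormalized flow $\dot x=-\nabla V_r(x)$ gives $\dot m_j=-4\lambda_jm_j$. All $m_j$ start positive with probability at least $1-n2^{-N}$. On that event, with $m_j^*=y_1+\dots+y_j$,

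$$\frac{\mathrm d}{\mathrm dt}\sum_j\big(m_j-m_j^*\log m_j\big)=-4\langle\lambda,m-m^*\rangle=-8F(\mu_t).$$

The sum is bounded below and the loss is nonincreasing, so $F(\mu_t)\to0$.
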